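\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\softmax}{softmax}

\title{Kinks of the Loss along Filter-Normalized Lines and the Origin of Creases in
Rectifier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along a line in parameter space, the loss of a rectifier network bends when samples change
their activation patterns. Gerek proved that, under a coprimality condition, almost every
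line meets these changes one sample at a time, and left open the case of the
filter-normalized directions used in practice. We settle that case, from every starting
point. We also show that the coprimality condition fails for every training set in standard
deep networks, and we remove it. In plain and residual networks, fully connected or
convolutional, several samples switch together only if they have parallel input patches or
if the switching units are cut off from the input. The second event produces true creases
in plain networks with positive probability, and unrectified identity shortcuts exclude it.
We then pass from points to windows. For a fully connected first layer, $k$ given samples
switch through input-dependent units within a distance $h$ of each other with probability
$O(h^{k-1})$, and this exponent is optimal. For well-spread inputs, and apart from the
exceptional switches, the slope of the loss over $n$ samples is therefore Lipschitz up to
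an error $O(\log n/n)$. Only the direction is random, so the results apply to trained
networks on their own training data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Pictures of the loss of a deep network are drawn on lines and planes
\cite{goodfellow,li}. The usual choice is a filter-normalized direction \cite{li}, in which
each filter moves along an independent uniform vector as long as the filter itself. With
rectified units, the loss along such a line has many kinks. One would like to know whether
they can add up to a crease, that is, to an abrupt change of slope that remains large as
the number $n$ of samples grows.

Gerek \cite[Theorem 3.3]{gerek} reduced this question to algebra. Once the activations are
fixed, each pre-activation is a polynomial in the parameters. Let $\mu^\star$ be the largest
number of samples whose polynomials have an irreducible factor in common. The theorem
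states that, from a starting point outside a set of codimension two and along
Lebesgue-almost every direction, at most $\mu^\star$ samples switch at any point. The case
$\mu^\star=1$ is called the coprimality condition.

Three questions remain. Filter-normalized directions form a null set, and the extension to
them is posed as open in \cite[Section 5]{gerek}. The value of $\mu^\star$ is not
determined there, and it turns out to be $n$ in standard deep networks, which makes the
bound trivial. Finally, kinks at distinct but very close points would still act as a
crease. This paper addresses all three.

\subsection{Main results}

Theorem~\ref{thm:point} extends the bound $\mu^\star$ to filter-normalized directions from
any starting point, and then replaces it by a number $\nu$ that can be read off the data.
This is the largest number of samples with parallel input patches, and it equals one for
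distinct inputs to a fully connected first layer with moving biases. The only exceptions
are \emph{blind} switches, at which the switching unit has zero gradient with respect to
the first layer.

Section~\ref{sec:families} treats plain and residual networks, including the two
ResNet-56 architectures measured in \cite{gerek}. Proposition~\ref{prop:vacuous} shows that
$\mu^\star=n$ for them. Theorem~\ref{thm:blind} shows that a switch is blind exactly when no
active path joins its unit to the input, which is impossible with unrectified identity
shortcuts. The exception is necessary: by Proposition~\ref{prop:crease}, a plain network
has a crease carried by all $n$ samples with a probability bounded below independently
of $n$.

Theorem~\ref{thm:window} bounds the probability that $k$ samples switch in a common window,
with an explicit constant and the optimal power of the window length. It requires a fully
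connected first layer and allows any later layers. For well-spread inputs,
Corollary~\ref{cor:slope} concludes that every window of length $h$ contains non-blind
switches of only $O(nh+\log n)$ samples. Proposition~\ref{prop:conv} gives a window bound
for convolutional networks that is uniform in $n$ but has no explicit rate.

\subsection{Related work and notation}

The closest work is \cite{gerek}, from which we take the description of kinks and the idea
that a random line avoids the common zeros of two irreducible factors. Earlier, Sannai
\cite{sannai} factored the pre-activation polynomials of fully connected networks without
biases at the layers with one active unit, and observed that some factors do not depend on
the data. Proposition~\ref{prop:vacuous} is a simple counterpart of that observation for
networks with offsets. In input space, generic transversality is proved in \cite{grigsby},
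and entirely inactive layers are a known obstacle to identifying a network
\cite{phuong,grillo}.

Bounds on the number of breakpoints in every window are called dispersion in algorithm
design \cite{bdv}. They are obtained for independent random functions, from
anti-concentration of roots \cite{bdp,wang}. Here all samples share one random direction,
so their breakpoints are dependent. Bounding the probability of a crossing by varying one
coordinate, as in Lemma~\ref{lem:one}, is a standard device, used with biases in
\cite{hanin}. Smoothness of the loss is also known for shallow networks under an input
density \cite{jentzen}, and in an approximate form for very wide networks near a random
initialization \cite{allenzhu}. We assume no distribution for the data or for the starting
point.

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max(s,0)$, and $\vol(p_1,\dots,p_k)$ for
the square root of the Gram determinant of $k$ vectors. The samples are $x_1,\dots,x_n$,
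with labels $y_i$ in a finite set. Section~\ref{sec:point} studies switches at one point,
Section~\ref{sec:window} studies windows, and Section~\ref{sec:discussion} discusses the
results.

\section{Kinks at one point}
\label{sec:point}

This section determines which samples can switch simultaneously. We begin with a model
that allows weight sharing and shortcuts.

\subsection{Networks and directions}

The parameters with a random direction are grouped into filters $\theta_g\in\R^{d_g}$ and
move as $\theta(t)=\theta_0+t\delta$. A network is a finite sequence of scalar nodes, each
of which is
\begin{enumerate}
\item[(a)] an input coordinate or a constant;
\item[(b)] a linear combination of earlier nodes, whose coefficients are given polynomials
in $t$;
\item[(c)] a filter node $\langle\theta_g,z\rangle$, where $z$ is a vector of earlier nodes; or
\item[(d)] a unit, which is the positive part of an earlier node called its pre-activation.
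\end{enumerate}
Kind (b) covers residual additions, average pooling, and all parameters that are frozen or
move in a prescribed direction. Some nodes form the logits $F_i(t)$ of sample $i$, and
$f(t)=\frac1n\sum_i\ell(F_i(t),y_i)$, where $\ell$ is smooth.

The direction lies in $\D=\prod_g\D_g$. A filter is \emph{free} if $\D_g=\R^{d_g}$, and
\emph{normalized} if $\D_g$ is the sphere of radius $r_g>0$ about the origin. Every filter
is of one of these two types. For a normalized filter we require that $d_g\ge3$ and that no
path in the network passes through two of its nodes. Smaller blocks can be moved into kind
(b) by conditioning on their direction. ``Almost every'' refers to the product of the
Lebesgue and surface measures. The directions of \cite{li} have $r_g=\|\theta_{0,g}\|$, with
batch normalization frozen.

A pattern $\sigma$ replaces each unit by the identity or by zero. The pre-activation of a
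unit $a$ on sample $i$ then becomes a \emph{pattern polynomial}
$P^\sigma_{i,a}\in\R[t,\theta]$, of degree at most one in each normalized filter. Let $\Phi$
be the finite set of irreducible factors of the nonzero pattern polynomials, up to scalars.
Let $\mu^\star$ be the largest number of samples that have a nonzero pattern polynomial
divisible by one $\varphi\in\Phi$.

As in \cite[Proposition 3.1]{gerek}, induction over the nodes shows that each is a
continuous function of $t$ with finitely many polynomial pieces. A unit is active when its
pre-activation is positive. A sample \emph{switches} at $t^*$ if one of its units is active
immediately on one side of $t^*$ and inactive immediately on the other, and $S(t^*)$ is the
set of these samples. The first such unit $a$ is the \emph{leading unit}. The units before
it follow one pattern $\sigma$ on both sides, and we call $P^\sigma_{i,a}$ the
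\emph{leading polynomial}. It is nonzero and vanishes at $(t^*,\theta(t^*))$. For softmax
cross-entropy, the chain rule and $\|\nabla_F\ell\|\le\sqrt2$ give the bound of
\cite{gerek},
\begin{equation}
|f'(t^{*+})-f'(t^{*-})|\le\frac{\sqrt2\,|S(t^*)|}{n}
\max_{i}\|F_i'(t^{*+})-F_i'(t^{*-})\|,
\label{eq:jump}
\end{equation}
so the task is to bound $|S(t^*)|$.

\begin{definition}[Patches and blind switches]\label{def:patch}
A \emph{first layer} is a set of filters whose nodes read only nodes of kind (a), such that
no other node reads an input coordinate. Write $W$ for these filters and $\vartheta$ for
the others. The vector $p_{i,v}$ read by a first-layer node $v$ on sample $i$ is a
\emph{patch}. The monomial of a path is the product of the entries of $\vartheta$ along it.
The network is \emph{traceable} if it has a first layer and if paths from different nodes
of one first-layer filter to the same unit have different monomials.

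The \emph{patch multiplicity} $\nu$ is the largest number of samples that have, for one
first-layer filter, nonzero patches on a common line through the origin. A switch at $t^*$
with leading polynomial $P$ is \emph{blind} if $\nabla_WP(t^*,\theta(t^*))=0$.
\end{definition}

A fully connected first layer has one node per filter, so the network is traceable whatever
follows it. If its filters include the biases, the patches are $(x_i,1)$, and distinct
inputs give $\nu=1$. Convolutional networks are treated in Section~\ref{sec:families}.

\subsection{Kinks along almost every normalized line}

Intersecting an algebraic set with a product of spheres can lower its codimension. The
first lemma shows that this does not happen for two equations that are affine in each
filter.

\begin{lemma}[Coprime polynomials on a product of spheres]\label{lem:spheres}
Let $\varphi,\psi\in\R[t,\theta]$ be nonzero and coprime, and of degree at most one in each
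normalized filter. For every $\theta_0$ and almost every $\delta\in\D$, there is no $t\ne0$
with $\varphi(t,\theta(t))=\psi(t,\theta(t))=0$.
\end{lemma}

\begin{proof}
We use the following standard facts \cite[Section 2.8]{bcr}, \cite[Chapter 4]{vdd}. The
common real zeros of coprime polynomials have codimension at least two. Semialgebraic maps
do not raise dimension. A semialgebraic set whose fibres over a base $B$ all have dimension
$e$, or at most $e$, has dimension $\dim B+e$, or at most $\dim B+e$, respectively.

For a product $\mathcal E=\prod_g\mathcal E_g$ with $\mathcal E_g\in\{\R^{d_g},\D_g\}$, let
$Z_{\mathcal E}$ be the set of $(t,\delta)\in(\R\setminus\{0\})\times\mathcal E$ at which
both polynomials vanish. We claim that it has codimension at least two. This holds when all
factors are Euclidean, since $(t,\delta)\mapsto(t,\theta_0+t\delta)$ is injective for
$t\neq0$. We now replace the factors by spheres one at a time.

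Suppose that the claim holds for $\mathcal E$, and let $g$ be a normalized filter with
$\mathcal E_g=\R^d$. Let $B$ be the product of $\R\setminus\{0\}$ and the other factors. Over
a point of $B$, both equations are affine in $\delta_g$. The fibre of $Z_{\mathcal E}$ is
therefore empty or an affine subspace of dimension $d-j$ with $j\in\{0,1,2\}$. The
semialgebraic set $B_j\subset B$ on which the value $j$ occurs satisfies
\[
\dim B_j+d-j\le\dim B+d-2 .
\]
Since $d-j\ge1$, such a subspace meets the sphere $\D_g$ in dimension at most $d-j-1$. Hence
$Z_{\mathcal E}\cap(B\times\D_g)$ has dimension at most $\dim B+d-3=\dim(B\times\D_g)-2$,
which proves the claim.

In the end $\dim Z_{\D}\le\dim\D-1$. The projection of $Z_\D$ to $\D$ is a semialgebraic set
of dimension less than $\dim\D$, so it is null.
\end{proof}

\begin{lemma}[Shared factors and parallel patches]\label{lem:patch}
In a traceable network, let a polynomial $\varphi$ that involves $W$ divide a nonzero
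pattern polynomial $P_i$ of each sample $i$ in a set $A$. Then these samples have parallel
nonzero patches for one first-layer filter. In particular, $|A|\le\nu$.
\end{lemma}

\begin{proof}
Expanding over paths gives
\begin{equation}
P_i=q_{i,0}+\sum_v q_{i,v}\,\langle\theta_{g(v)},p_{i,v}\rangle,
\qquad q_{i,0},\,q_{i,v}\in\R[t,\vartheta].
\label{eq:paths}
\end{equation}
Here $v$ runs over the first-layer nodes, $g(v)$ is the filter of $v$, and $q_{i,v}$ collects
the paths from $v$ that the pattern leaves active. Thus $P_i$ has degree at most one in
$W$, and $P_i=c_i\varphi$ with $0\ne c_i\in\R[t,\vartheta]$. Choose a first-layer filter $g$
with $\nabla_{\theta_g}\varphi\ne0$. Then
\[
c_i\,\nabla_{\theta_g}\varphi=\sum_{v:\,g(v)=g}q_{i,v}\,p_{i,v}.
\]
Regard both sides as polynomials in $(t,\vartheta)$ with coefficients in $\R^{d_g}$, and
order the monomials lexicographically. Let $e\ne0$ be the leading coefficient of
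$\nabla_{\theta_g}\varphi$, which does not depend on $i$. The leading coefficient on the
left is a nonzero multiple of $e$. By traceability, no monomial occurs in two of the
$q_{i,v}$ on the right, so this coefficient is also a multiple of a single patch. Every
sample in $A$ therefore has a nonzero patch parallel to $e$.
\end{proof}

\begin{theorem}[Simultaneous switches]\label{thm:point}
For every training set, every $\theta_0$ and almost every $\delta\in\D$, the following hold
at every $t^*\ne0$.
\begin{enumerate}
\item[(i)] The leading polynomials of the samples in $S(t^*)$ have a common irreducible
factor, so $|S(t^*)|\le\mu^\star$.
\item[(ii)] If the network is traceable, then either $|S(t^*)|\le\nu$ or every switch at
$t^*$ is blind.
\end{enumerate}
Both statements also hold at $t^*=0$, unless two elements of $\Phi$ vanish at
$(0,\theta_0)$.
\end{theorem}

\begin{proof}
(i) The elements of $\Phi$ have degree at most one in each normalized filter. Apply
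Lemma~\ref{lem:spheres} to each pair of them. For almost every $\delta$ and all $t^*\ne0$, at
most one $\varphi\in\Phi$ vanishes at $(t^*,\theta(t^*))$, and at $t^*=0$ this is assumed.
Each leading polynomial has an irreducible factor that vanishes there, so each is divisible
by $\varphi$. (ii) If $\varphi$ involves $W$, Lemma~\ref{lem:patch} gives $|S(t^*)|\le\nu$.
Otherwise each leading polynomial satisfies $\nabla_WP=\varphi\,\nabla_W(P/\varphi)$, which
vanishes at $(t^*,\theta(t^*))$.
\end{proof}

With free filters, part (i) and \eqref{eq:jump} give Theorem 3.3 of \cite{gerek}. With
normalized filters, they give the extension left open there. The number $\nu$ in part (ii)
cannot be lowered. If the first-layer nodes are rectified directly, all samples with a
nonzero patch parallel to $e$ switch where $\langle\theta_g(t),e\rangle$ changes sign.

\subsection{Plain and residual networks}
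\label{sec:families}

We now identify the blind switches in the usual architectures. A \emph{layer} $\mathsf A$ is
a fully connected or convolutional map with its own filters and with outputs
\[
(\mathsf Az)_v=\kappa_{g(v)}\langle\theta_{g(v)},z_v\rangle+b_{g(v)} .
\]
The vector $z_v$ consists of at least one entry of $z$, of any padding zeros, and of the
entry $1$ if the filter contains a bias. The fixed scales $\kappa_g\ne0$ and offsets $b_g$
represent frozen batch normalization. We consider three families:
\begin{align*}
&\text{plain:}&z^1&=(\mathsf A^1x)_+,&z^l&=(\mathsf A^lz^{l-1})_+,\\
&\text{residual:}&z^1&=(\mathsf A^1x)_+,&
z^l&=\bigl(\Pi^lz^{l-1}+\mathsf B^l(\mathsf A^lz^{l-1})_+\bigr)_+,\\
&\text{identity-residual:}&z^1&=\mathsf A^1x,&
z^l&=z^{l-1}+\mathsf B^l(\mathsf A^lz^{l-1})_+ .
\end{align*}
Here $\mathsf A^l$ and $\mathsf B^l$ are layers. As in \cite{he}, the shortcut $\Pi^l$ is the
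identity, a subsampling with zero padding, or a layer. Average pooling and an affine head
may follow. In all three families we assume that either every filter contains a bias, or no
nonempty sum of offsets from distinct layers is zero. The latter holds for almost all
offsets.

These networks are traceable, because a path is determined by its monomial and its last
unit. Read backwards, the monomial tells which entry was used at each filter node, and it
contains a weight of $\mathsf B^l$ exactly when the path avoids the shortcut of block $l$.

\begin{proposition}[Failure of the coprimality condition]\label{prop:vacuous}
Consider a plain or residual network with at least three rectified layers, or with at least
two if the filters contain biases. Then $\mu^\star=n$ for every training set.
\end{proposition}

\begin{proof}
Take a pattern that turns the first rectified layer off and the second on. All pattern
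polynomials beyond the first layer are then the same for every sample, so it suffices to
find one that is not constant. If a filter of the second layer contains a bias, the
polynomial of one of its units contains that bias. Otherwise the second layer outputs its
nonzero offsets, and the polynomial of a unit in the third is a nonconstant affine function
of its filter.
\end{proof}

The patterns in this proof need not occur on a given line. The next theorem involves only
those that do. Call a unit \emph{cut off} in a pattern if every path to it from a
first-layer node passes through an earlier inactive unit. In a fully connected plain
network, this means that an earlier layer is entirely inactive.

\begin{theorem}[Blind switches]\label{thm:blind}
Consider a network in one of the three families, and let all patches be nonzero.
\begin{enumerate}
\item[(i)] A pattern polynomial involves $W$ if and only if its unit is not cut off, and in
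that case it is irreducible.
\item[(ii)] For every $\theta_0$ and almost every $\delta\in\D$, a switch at $t^*\ne0$ is
blind if and only if its leading unit is cut off. Hence $|S(t^*)|\le\nu$ unless the leading
unit of every sample in $S(t^*)$ is cut off.
\item[(iii)] In an identity-residual network, for every $\theta_0$ and almost every
$\delta\in\D$, no switch at $t^*\ne0$ is blind, and $|S(t^*)|\le\nu$ at every $t^*\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Distinct paths from the first layer to the unit have distinct monomials and nonzero
coefficients. Their terms in \eqref{eq:paths} cannot cancel, which proves the equivalence.

We show that every pattern polynomial $P$ is constant or irreducible. Suppose that
$P=\kappa\langle\theta_g,z\rangle+c$, where $\kappa\ne0$ and the polynomials $z\ne0$ and $c$
do not involve $\theta_g$. In any factorization of $P$, one factor is free of $\theta_g$, and
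it divides $c$ and every entry of $z$. So $P$ is irreducible if these have no common
nonconstant factor. If the filters contain biases, then $z$ has the entry $1$, and we are
done. Otherwise $c$ is a nonzero offset, and we are again done, except for the outer units
of a residual block.

For an outer unit, follow the shortcuts backwards until they reach an inactive unit, a
padding zero, a shortcut layer or the first layer. This gives
\[
P=b+\sum_{j=1}^{N}\kappa_j\langle\theta_{g_j},z_j\rangle ,
\]
where $b\ne0$ is a sum of offsets from distinct layers. We list the terms from later to
earlier blocks, with a shortcut layer or the first layer, if reached, in last place. Every
term with $j<N$ then comes from some $\mathsf B^l$. If all $z_j$ vanish, $P$ is constant.
Otherwise take the least $j$ with $z_j\ne0$, and let $c$ be the sum of $b$ and the terms
after the $j$-th. If $j=N$, then $c=b$. If $j<N$, a nonzero entry of $z_j$ is the constant
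$1$ or the pattern polynomial of an inner unit of the block $l$ of this term. By the case
already treated, it is a nonzero constant, or it is irreducible and involves a filter of
$\mathsf A^l$. The polynomial $c$ involves no filter of $\mathsf A^l$, and it is nonzero
because its constant term is $b$. In each case there is no common factor.

(ii) If the leading unit is cut off, then $\nabla_WP$ vanishes identically. If it is not,
then $P$ is irreducible and has a nonzero partial derivative $Q$ with respect to an entry of
$W$. As $Q$ does not involve $W$, it is coprime to $P$. Apply Lemma~\ref{lem:spheres} to the
finitely many such pairs $(P,Q)$. For almost every $\delta$, $Q$ is nonzero wherever $P$
vanishes on the line at some $t^*\ne0$, so the switch is not blind. The last statement
follows from Theorem~\ref{thm:point}.

(iii) Every unit reads an entry of some $z^{l-1}$, which the shortcuts join to the first
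layer by a path without units. Hence no unit is cut off.
\end{proof}

In plain networks the exception does occur, and it creates a crease.

\begin{proposition}[A crease carried by all samples]\label{prop:crease}
Consider a fully connected plain network with at least two rectified layers, with
$\kappa_g=1$ and $b_g=0$, whose filters contain biases and are normalized with
$r_g=\|\theta_{0,g}\|$. Let the head $z\mapsto Vz+c$ be fixed, let $\ell$ be softmax
cross-entropy, let $\bar y$ be the vector of class frequencies, and let
$\|(x_i,1)\|\le X$ for all $i$. Suppose that a unit $a$ of the last rectified layer has bias
$b\ne0$ at $\theta_0$, and that its column $V_a$ satisfies
$\gamma=\langle\softmax(c)-\bar y,V_a\rangle\ne0$.

Then there is a nonempty open subset of $\D$, depending only on $\theta_0$, $a$ and $X$, along
whose directions all $n$ samples switch at one point $t^*\in(2X,4X)$. The slope of $f$ is
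zero on one side of $t^*$ and has absolute value at least $|b\gamma|/(4X)$ on the other.
\end{proposition}

\begin{proof}
For the filter of $a$, choose a direction with bias component $-b/(3X)$. This is possible
because $|b|\le r_g$ and $X\ge1$. For every other filter, choose the direction with bias
component $-r_g$ and all other components zero. Let $t\in[2X,4X]$. On any input with
$\|(x,1)\|\le X$, the first-layer pre-activations are at most $r_gX-tr_g\le-r_g$. By
induction over the layers, each later pre-activation equals its bias, which is at most
$r_g-tr_g\le-r_g$ for units other than $a$.

All units except $a$ thus remain inactive on $[2X,4X]$ for nearby directions. The
pre-activation of $a$ is $b+t\beta$ with $\beta$ close to $-b/(3X)$. It vanishes at a point
$t^*\in(2X,4X)$, and $|\beta|\ge|b|/(4X)$. Every sample has the logits
$c+(b+t\beta)_+V_a$, so the one-sided slopes of $f$ at $t^*$ are $0$ and $\beta\gamma$.
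\end{proof}

\section{Kinks in a window}
\label{sec:window}

From now on all filters are normalized, and their directions are independent and uniform.
We fix $J=[\tau,\tau']$ with $0<\tau<\tau'$; negative $t$ is symmetric. For an interval
$I\subset J$, let $S^\circ(I)$ and $S^{\rm b}(I)$ be the sets of samples with a non-blind
and with a blind switch in $I$, respectively.

Let $L_1$ and $L_2$ bound the first and second derivatives on $J$ of the loss of one sample
under any fixed pattern. By compactness, for inputs in a given ball they can be chosen
independently of the sample, the direction and $n$. A sample that does not switch in
$[s,t]$ has the loss of one fixed pattern on a neighbourhood of this interval. Any other
sample changes its slope by at most $2L_1$. For $s\le t$ in $J$ and any choice of one-sided
derivatives, we obtain
\begin{equation}
|f'(t)-f'(s)|\le L_2(t-s)+\frac{2L_1}{n}\Bigl(|S^\circ([s,t])|+|S^{\rm b}([s,t])|\Bigr).
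\label{eq:slope}
\end{equation}
Theorem~\ref{thm:blind} describes the last term. It remains to bound $|S^\circ(I)|$ for all
windows at once.

\subsection{A fully connected first layer}

Let the first layer be fully connected, with $m$ filters in $\R^d$, and let $p_i\ne0$ be the
patch of sample $i$. The rest of the network is arbitrary. We fix the direction of all
later parameters, so probabilities refer to the first layer alone. Its output
$u_i(t)\in\R^m$ on sample $i$ has the coordinates
\[
u_{i,g}(t)=\langle\theta_{0,g},p_i\rangle+t\,r_g\,\eta_{i,g},
\qquad \eta_{i,g}=\langle\delta_g,p_i\rangle/r_g .
\]
Under a fixed pattern, a pre-activation has the form $\langle\alpha(t),u\rangle+\beta(t)$,
where the polynomials $\alpha$ and $\beta$ depend only on the unit and the pattern. A switch
at $t$ is blind exactly when $\alpha(t)=0$ for its leading unit. The \emph{speed} of a
non-blind switch is
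\begin{equation}
\frac{\bigl|\frac{d}{dt}\bigl(\langle\alpha(t),u_i(t)\rangle+\beta(t)\bigr)\bigr|}
{\max_g r_g|\alpha_g(t)|}.
\label{eq:speed}
\end{equation}

\begin{lemma}[Bounded speed]\label{lem:speed}
Let $\|p_i\|\le X$ for all $i$. The speeds of all non-blind switches in $J$ are bounded by a
number $\Lambda_\star\in(0,\infty)$ that depends only on the network, $J$, $X$, $\theta_0$,
the radii and the direction of the later parameters.
\end{lemma}

\begin{proof}
On $J$, the norms of $u_i$ and $u_i'$ are at most a number $R$ that depends only on these
quantities. For each of the finitely many nonzero pairs $(\alpha,\beta)$, remove the greatest
common divisor in $\R[t]$ and write $(\alpha,\beta)=c\,(\tilde\alpha,\tilde\beta)$. Then
$\|\tilde\alpha\|+|\tilde\beta|$ has a positive minimum $\epsilon$ on $J$. At a non-blind
switch, $c(t)\ne0$ and $\langle\tilde\alpha,u_i\rangle+\tilde\beta=0$. Hence $c$ cancels
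from \eqref{eq:speed}, and $\|\tilde\alpha(t)\|\ge\epsilon/(1+R)$. After the cancellation,
the numerator is bounded above and the denominator is bounded away from zero.
\end{proof}

At a fixed $t$, the signs in $\{+,0,-\}$ of all pre-activations are functions of $u\in\R^m$.
Let $M\ge1$ bound, for all $t\in J$ and all lines in $\R^m$, the number of points of the line
at which these signs are not locally constant along it. If the units form layers of sizes
$m_l$, we may take $M=\prod_l(m_l+1)$. Indeed, where the earlier signs are constant, the
pre-activations of layer $l$ are affine, and they split an interval into at most $m_l+1$
parts.

\begin{lemma}[One sample and one coordinate]\label{lem:one}
Fix a sample $i$, an interval $I\subset J$, a number $\Lambda>0$, a first-layer filter $g$
and the values $\eta_{i,g'}$ for $g'\ne g$. Consider the values $\eta_{i,g}\in\R$ for which
the sample has a non-blind switch in $I$ of speed at most $\Lambda$, with the maximum in
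\eqref{eq:speed} attained at $g$. They form a set of measure at most $M\Lambda|I|/\tau$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_{i,g}$, and let $G\subset I\times\R$ be the set of pairs $(t,\eta)$ at which
such a switch occurs. Partition $G$ by the leading unit and the pattern before it. The
pieces are semialgebraic, by the Tarski--Seidenberg theorem. On one piece, the leading
polynomial takes the form
\[
Z(t,\eta)=t\,r_g\alpha_g(t)\,\eta+Z_0(t),\qquad\alpha_g(t)\ne0,
\]
and it vanishes. The piece is therefore the graph of a rational function $\eta(t)$ over a
finite union $T$ of points and intervals. On $T$ we have
$|\eta'(t)|=|\partial_tZ|/(t\,r_g|\alpha_g|)\le\Lambda/\tau$. The projection of the piece to
the $\eta$-axis thus has measure at most $\Lambda|T|/\tau$. It remains to show that $G$ has
at most $M$ points above each $t$, since the lengths $|T|$ then sum to at most $M|I|$.

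Let $(t,\eta)\in G$, and suppose that the signs of all pre-activations stay constant when
$\eta$ is varied slightly at this fixed $t$. By continuity in $t$, the pattern before the
leading unit turns on every unit whose pre-activation is positive at $(t,\eta)$, and turns
off every unit whose pre-activation is negative. For a zero pre-activation, either choice
gives the correct output. The pattern therefore computes the true pre-activation of the
leading unit at all nearby values of $\eta$. That pre-activation stays zero, which
contradicts $\partial_\eta Z\ne0$. So each point of $G$ above $t$ is one of the at most $M$
points at which the signs are not locally constant.
\end{proof}

\begin{theorem}[Switches in a common window]\label{thm:window}
Let $\theta_0$ and the direction of the later parameters be arbitrary. Let $A$ be a set of
$k$ samples with linearly independent patches, where $1\le k\le d-2$, and let $\vol(A)$ be
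the volume of these patches. For $\Lambda,h>0$, the probability that some interval in $J$ of
length at most $h$ contains a non-blind switch of speed at most $\Lambda$ of every sample in
$A$ is at most
\begin{equation}
\Bigl\lceil\frac{|J|}{h}\Bigr\rceil\frac{(Ch)^k}{\vol(A)},
\qquad C=\frac{mM\Lambda\sqrt d}{\tau}.
\label{eq:window}
\end{equation}
\end{theorem}

\begin{proof}
Let $A=\{1,\dots,k\}$. Gram--Schmidt gives orthonormal vectors $e_1,\dots,e_k$ with
$p_i=\sum_{j\le i}c_{ij}e_j$, $c_{ii}>0$ and $\prod_ic_{ii}=\vol(A)$. Put
$\xi_{gj}=\langle\delta_g,e_j\rangle/r_g$, so that $\eta_{i,g}=\sum_{j\le i}c_{ij}\xi_{gj}$.
The vectors $\xi_g\in\R^k$ are independent. Each consists of $k$ coordinates of a uniform
unit vector in $\R^d$, so its density on the unit ball is
\[
w_k(\xi)=\frac{\Gamma(d/2)}{\pi^{k/2}\,\Gamma((d-k)/2)}\bigl(1-\|\xi\|^2\bigr)^{(d-k-2)/2}.
\]
Since $k\le d-2$, this density is nonincreasing in $\|\xi\|$. Integrating out $k-j$
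coordinates gives $w_j$, with $w_0=1$. The inequality
$\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$ gives $w_j(0)\le(d/2\pi)^{j/2}$.

Fix an interval $I\subset J$ and first-layer filters $g_1,\dots,g_k$, and put
$\lambda=M\Lambda|I|/\tau$. Let $E_i$ be the event of Lemma~\ref{lem:one} for the sample $i$
and the filter $g_i$. Call the $k$ variables $\xi_{g_ii}$ marked, and fix the unmarked ones.
The event $E_i$ then depends only on the first $i$ marked variables. Given the first $i-1$,
the values $\eta_{i,g}$ with $g\ne g_i$ are fixed, and $\eta_{i,g_i}$ is an affine function
of the $i$-th with slope $c_{ii}$. By Lemma~\ref{lem:one}, $E_i$ confines the $i$-th marked
variable to a set of measure at most $\lambda/c_{ii}$. Integrating in the order
$i=k,\dots,1$, we find that $\bigcap_iE_i$ confines the marked variables to a set of measure
at most $\lambda^k/\vol(A)$.

The joint density $\prod_gw_k(\xi_g)$ does not decrease when the marked variables are set to
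zero. Let $k_g$ be the number of indices $i$ with $g_i=g$, so that $\sum_gk_g=k$. Integration
over the unmarked variables now gives
\[
\Pr\Bigl(\bigcap_iE_i\Bigr)\le\frac{\lambda^k}{\vol(A)}\prod_gw_{k_g}(0)
\le\frac{\lambda^k}{\vol(A)}\Bigl(\frac d{2\pi}\Bigr)^{k/2}.
\]
There are $m^k$ choices of the filters. Every interval in $J$ of length at most $h$ lies in
one of the intervals $I=J\cap[\tau+jh,\tau+(j+2)h]$ with $0\le j<\lceil|J|/h\rceil$. A union
bound, with $|I|\le2h$ and $2<\sqrt{2\pi}$, gives \eqref{eq:window}.
\end{proof}

\begin{remark}[The exponent is optimal]
Take a single unit with $\|\theta_0\|=r_1=1$, let $J=[2,3]$, and suppose that
$a_i=\langle\theta_0,p_i\rangle\ne0$ for $i\in A$. Sample $i$ switches at
$t_i=-a_i/\eta_{i,1}$, with speed at most $\|p_i\|$. The point $t_1=\dots=t_k=t\in J$
corresponds to $\xi_{1j}=-\langle\theta_0,e_j\rangle/t$, a vector of norm at most $\frac12$.
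Near these points the joint density of the $t_i$ is continuous, and at them it is at least
$c_{d,k}\prod_i|a_i|/\vol(A)$ with $c_{d,k}>0$. For $h\le1$, the points of $J^k$ whose
coordinates differ by at most $h$ have volume at least $h^{k-1}$. For small $h$, the
probability in Theorem~\ref{thm:window} is therefore at least
$\frac12c_{d,k}h^{k-1}\prod_i|a_i|/\vol(A)$. Both the power of $h$ and the factor
$1/\vol(A)$ in \eqref{eq:window} are thus attained.
\end{remark}

To pass to the whole training set, suppose that any $k$ patches are linearly independent,
and define their \emph{spread} $\rho_k$ by
\[
\rho_k^{-k}=\binom nk^{-1}\sum_{|A|=k}\frac1{\vol(A)} .
\]
If each patch is at distance at least $\rho$ from the span of any $k-1$ others, then
$\rho_k\ge\rho$.

\begin{corollary}[The slope at every scale]\label{cor:slope}
Let $1\le k\le\min(n,d-2)$, and let $C$ be given by \eqref{eq:window} with
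$\Lambda=\Lambda_\star$. With probability at least
$1-\lceil e^2Cn|J|/(k\rho_k)\rceil e^{-k}$, every interval $I\subset J$ satisfies
\[
|S^\circ(I)|\le k+\frac{e^2C}{\rho_k}\,n|I|,
\]
and all $s\le t$ in $J$ satisfy
\begin{equation}
|f'(t)-f'(s)|\le\Bigl(L_2+\frac{2e^2CL_1}{\rho_k}\Bigr)(t-s)
+2L_1\,\frac{k+|S^{\rm b}([s,t])|}{n}.
\label{eq:modulus}
\end{equation}
\end{corollary}

\begin{proof}
Let $h=k\rho_k/(e^2Cn)$, and sum \eqref{eq:window} over all sets $A$ of size $k$. Since
$\binom nk\le(en/k)^k$, the sum is at most $\lceil|J|/h\rceil e^{-k}$. Outside an event of
this probability, every interval of length at most $h$ contains non-blind switches of fewer
than $k$ samples. Cover $I$ by at most $1+|I|/h$ such intervals, and apply
\eqref{eq:slope}.
\end{proof}

Take $k=\lceil2\log n\rceil$, which only requires an input dimension logarithmic in $n$. If
the spread is bounded below, the failure probability is $O((1+C|J|)/n)$. In a fully
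connected identity-residual network, $S^{\rm b}(J)$ is almost surely empty by
Theorem~\ref{thm:blind}, and \eqref{eq:modulus} becomes
\[
|f'(t)-f'(s)|=O\Bigl(|t-s|+\frac{\log n}{n}\Bigr)\qquad\text{for all }s,t\in J .
\]
In a fully connected plain network, the same holds on every interval on which no sample has
an entirely inactive layer.

\subsection{Convolutional networks}

The patches of one image usually span $\R^d$, so the triangular argument above is not
available for convolutions. Irreducibility still gives a bound that is uniform in the
training set and the starting point. Fix $\epsilon\in(0,1)$, and call two inputs
\emph{separated} if $\vol(p,p')\ge\epsilon$ for every patch $p$ of one and $p'$ of the other.
Let $N_\epsilon$ be the number of ordered pairs $(i,j)$, including those with $i=j$, for
which $x_i$ and $x_j$ are not separated.

\begin{proposition}[Windows with weight sharing]\label{prop:conv}
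Fix a network in one of the three families, the interval $J$ and $\epsilon$. There is a
function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that
\[
\mathbb E\,\max_{I\subset J,\ |I|\le h}\Bigl(\frac{|S^\circ(I)|}{n}\Bigr)^2
\le\frac{N_\epsilon}{n^2}+\omega(h)
\]
for all $n$, all inputs and starting points of norm at most $1/\epsilon$, and all radii in
$[\epsilon,1/\epsilon]$. The expectation is over the directions of all filters.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the compact set of tuples $\zeta=(x,x',\theta_0,(r_g)_g)$ within these
bounds for which $x$ and $x'$ are separated. Write $\delta_g=r_g\hat\delta_g$, so that the
law of $\hat\delta$ does not depend on $\zeta$. Consider only pattern polynomials of units
that are not cut off. Let $E(\zeta,h)$ be the set of $\hat\delta$ for which one such
polynomial of $x$ and one of $x'$ vanish on the line at points of $J$ at most $h$ apart.
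There are finitely many patterns, the polynomials depend continuously on the input, and $J$
is compact. The set of triples $(\zeta,h,\hat\delta)$ with $\hat\delta\in E(\zeta,h)$ is
therefore closed.

By Theorem~\ref{thm:blind}(i), the two polynomials are irreducible and involve $W$. By
Lemma~\ref{lem:patch} and separation, they are coprime. Lemma~\ref{lem:spheres} then shows
that $E(\zeta,0)$ is null. If $\zeta_j\to\zeta$ and $h_j\to0$, closedness gives
$\limsup_jE(\zeta_j,h_j)\subset E(\zeta,0)$, and the reverse Fatou lemma gives
$\Pr E(\zeta_j,h_j)\to0$. By compactness,
$\omega(h)=\sup_{\zeta\in\mathcal K}\Pr E(\zeta,h)$ tends to zero.

Finally, the leading unit of a non-blind switch is not cut off. Hence
$\max_I|S^\circ(I)|^2$ is at most $N_\epsilon$ plus the number of separated ordered pairs for
which the event $E(\zeta,h)$ occurs. Taking expectations completes the proof.
\end{proof}

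\section{Discussion and conclusion}
\label{sec:discussion}

Filter normalization creates no new coincidences between samples. In the three families
studied here, samples switch together on almost every line for only two reasons: they have
parallel patches, or the switching units no longer receive the input. Both can be checked,
the first on the data and the second on the activation pattern. The absence of creases
inferred in \cite{gerek} thus depends on the architecture. It fails on a set of directions
of positive probability in fully connected plain networks, whereas in identity-residual
networks every kink away from the starting point almost surely involves at most $\nu$
samples. The window bounds show in addition that the non-blind kinks of well-spread data do
not gather into a crease.

The constants leave room for improvement. The general bound on $M$ is exponential in the
depth, and $\Lambda_\star$ depends on the direction of the later layers, so we do not claim
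that \eqref{eq:modulus} is numerically small for a particular large network. For a
convolutional first layer we have not determined the rate of $\omega$. Finding this rate, and
estimating how often units are cut off near a trained point, remain open.

\end{document}
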